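# Gap Bounds on Eigenvalues of Random Kernel Matrices: A Counterexample and a Short Proof of the Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a kernel matrix depend on the sample, and spectral methods need estimates of their fluctuations. The main theorem of Reyhani, Hino and Vigário bounds the fluctuation of an eigenvalue by its observed distance to the next one. We show that this theorem is false as stated, for every sample size n ≥ 2 and every index, and that no change of constants repairs it. It becomes true, with the same exponent for each tail, when the gap is replaced by a deterministic upper bound. We prove this corrected statement from first principles, using one test vector and one induction. The same argument gives a valid bound in terms of observed gaps, about a different centre. As a case study, we show that the original inequality also fails for the Gaussian kernel with Gaussian data.

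## 1 INTRODUCTION

Kernel principal component analysis and related methods work with the spectrum of a matrix built from random data. To trust their output, one needs to know how much this spectrum changes from one sample to another.

For bounded kernels, (Shawe-Taylor et al., 2005) proved an exponential bound that is the same for all eigenvalues. Their method, eigenvalue interlacing followed by the bounded difference inequality, was extended to the whole spectrum in (Bonami & Karoui, 2017). Bounds that scale with the eigenvalue appear in (Braun, 2006) and (Araya Valdivia, 2018). Theorem 3.1 of (Reyhani et al., 2011) proposes a bound governed by the gap between consecutive sample eigenvalues.

Our aim was a simpler proof of that theorem at full strength. **No such proof exists, because the statement is false.** Its proof uses the random gap where the bounded difference inequality needs a constant, and it omits the factor 2 for two tails. We give a counterexample, and a short self-contained proof of the statement with these two points corrected. We know of no earlier counterexample or correction. The positive results use classical ideas, which are credited where they occur.

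Section 2 fixes notation and recalls the earlier statements. Section 3 contains the corrected theorem, the counterexample and the bound with observed gaps. Section 4 treats the Gaussian kernel.

## 2 PREVIOUS RESULTS

All statements refer to the following setting.

**Assumption 1.** *The points $x_1,\dots,x_n$, $n\ge2$, are independent with common law $P$, whose support is $\mathcal X\subseteq\mathbb R^p$. The kernel $k$ is a Mercer kernel on $\mathcal X$, that is, continuous, symmetric and positive semidefinite. The kernel matrix has entries $[K_n]_{a,b}=k(x_a,x_b)/n$.*

We write $\lambda_i(A)$ for the $i$-th largest eigenvalue of a symmetric matrix $A$, and set

$$\lambda_i=\lambda_i(K_n),\qquad \lambda_{n+1}=0,\qquad g_i=\lambda_i-\lambda_{i+1}.$$

The kernel operator is $Tf=\int k(x,\cdot)f(x)\,dP(x)$. In this normalization, the basic uniform bound reads as follows.

**Theorem 2.1** (Shawe-Taylor et al., 2005). *Under Assumption 1, suppose that $R^2=\sup_{x\in\mathcal X}k(x,x)$ is finite. Then, for $t>0$,*

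$$P\{|\lambda_i-\mathbb E\lambda_i|>t\}\le 2\exp(-2nt^2/R^4).$$

The next statement was meant to make the bound depend on $i$. Its authors also assume that the eigenvalues are distinct.

**Claim 2.2** (Reyhani et al., 2011, Theorem 3.1). *For $1\le i\le n-1$ and $\epsilon>0$,*

$$P\Big\{\tfrac1n|\lambda_i-\mathbb E\lambda_i|>\epsilon\Big\}\le\exp\Big(-\frac{2n\epsilon^2}{g_i^2}\Big).\tag{1}$$

The left side of (1) is a number and the right side is random, so the claim has several possible readings. We examine them in Section 3.1. Scaling $K_n$ and $\epsilon$ by the same factor leaves (1) unchanged, so nothing depends on the factor $1/n$ in the definition of $K_n$.

## 3 RESULTS

We begin with the corrected theorem. It does not require distinct eigenvalues.

**Theorem 3.1** (Corrected gap bound). *Under Assumption 1, let $1\le i\le n-1$, and let $\Delta>0$ be a constant with $g_i\le\Delta$ almost surely. Then, for $\epsilon>0$ and either choice of sign,*

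$$P\Big\{\pm\tfrac1n(\lambda_i-\mathbb E\lambda_i)\ge\epsilon\Big\}\le\exp\Big(-\frac{2n\epsilon^2}{\Delta^2}\Big).\tag{2}$$

*The two-sided probability is therefore at most twice the right side.*

The proof uses two lemmas. The first applies the dimension count behind the interlacing theorem (Ikebe et al., 1987) directly to two matrices of the same size.

**Lemma 1.** *If real symmetric $n\times n$ matrices $A$ and $B$ agree outside row and column $j$, then $\lambda_{i+1}(A)\le\lambda_i(B)$ for $1\le i\le n-1$.*

**Proof.** In the span of the first $i+1$ eigenvectors of $A$, choose a unit vector $v$ that has $v_j=0$ and is orthogonal to the first $i-1$ eigenvectors of $B$. This is possible because there are only $i$ linear conditions. Then

$$\lambda_{i+1}(A)\le v^\top Av=v^\top Bv\le\lambda_i(B).\qquad\square$$

The second lemma is the inequality of (McDiarmid, 1989). We include its standard inductive proof, whose one-variable step is due to (Hoeffding, 1963).

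**Lemma 2.** *Suppose that a measurable $f:\mathcal X^n\to\mathbb R$ changes by at most $c>0$ when one argument is changed. Then $P\{\pm(f-\mathbb Ef)\ge t\}\le\exp(-2t^2/(nc^2))$ for $t>0$.*

**Proof.** The hypothesis makes $f$ bounded. Fix $x_1,\dots,x_{n-1}$, and put $\bar f=\mathbb E_{x_n}f$ and $\psi(s)=\log\mathbb E_{x_n}e^{s(f-\bar f)}$. Then $\psi(0)=\psi'(0)=0$. Also, $\psi''(s)$ is the variance of $f$ when the law of $x_n$ is reweighted in proportion to $e^{sf}$. Since $f$ stays in an interval of length $c$, this variance is at most $c^2/4$. Hence $\psi(s)\le s^2c^2/8$, and

$$\mathbb Ee^{sf}\le e^{s^2c^2/8}\,\mathbb Ee^{s\bar f}.$$

The function $\bar f$ satisfies the same hypothesis with one variable fewer. After $n$ steps we obtain $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{ns^2c^2/8}$. Apply Markov's inequality with $s=\pm4t/(nc^2)$. □

**Proof of Theorem 3.1.** By continuity, $g_i\le\Delta$ on all of $\mathcal X^n$. If $A$ and $B$ are the kernel matrices of two samples that differ in one point, Lemma 1 gives

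$$\lambda_i(A)-\lambda_i(B)\le\lambda_i(A)-\lambda_{i+1}(A)\le\Delta.$$

The same holds with $A$ and $B$ exchanged. Apply Lemma 2 with $c=\Delta$ and $t=n\epsilon$. □

The plan of bounding the influence of one point by the gap is that of (Reyhani et al., 2011), and the simplification is modest. Their argument passes to a submatrix, and then quotes Cauchy's interlacing theorem and a leave-one-out form of the bounded difference inequality. Here one test vector compares the two samples directly, so neither the submatrix nor the quoted results are needed.

Sums of eigenvalues require only a telescoping step.

**Corollary 3.1.** *Under Assumption 1, let $h:\mathbb R\to\mathbb R$ be nondecreasing, let $1\le a\le b\le n$, and put $F=\sum_{j=a}^b h(\lambda_j)$. Suppose that $h(\lambda_a)-h(\lambda_{b+1})\le c$ for every sample, where $c>0$. Then, for $t>0$,*

$$P\{\pm(F-\mathbb EF)\ge t\}\le\exp\big(-2t^2/(nc^2)\big).$$

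**Proof.** Take $A$ and $B$ as above. The inequality $\lambda_{j+1}(A)\le\lambda_j(B)$ also holds for $j=n$, because $B$ is positive semidefinite. Thus

$$F(A)-F(B)\le\sum_{j=a}^b\big[h(\lambda_j(A))-h(\lambda_{j+1}(A))\big]\le c.$$

Exchange $A$ and $B$, and apply Lemma 2. □

With $h(x)=x$, this corrects Corollary 3.1 of (Reyhani et al., 2011). The sum of the first $b$ eigenvalues is controlled by a uniform bound on $\lambda_1-\lambda_{b+1}$. The sum from $a$ to $n$ is controlled by a uniform bound on $\lambda_a$.

### 3.1 FAILURE OF THE ORIGINAL BOUND

The counterexample uses rare large observations. They raise the mean of an eigenvalue, but a typical sample contains none of them.

**Theorem 3.2.** *Let $n\ge2$, $1\le i\le n-1$ and $0<\eta<1$, and take $k(x,y)=x^\top y$ on $\mathbb R^n$. There are a compactly supported law $P$ with a density and a number $m\in(0,\eta)$ such that, with $t=m/2$:*

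*(a) the eigenvalues of $K_n$ are almost surely distinct, and the nonzero eigenvalues of $T$ are simple;*

*(b) $|\lambda_i-\mathbb E\lambda_i|>t$ almost surely;*

*(c) $g_i\le\lambda_1\le\eta t$ with probability at least $1-\eta$;*

*(d) $\mathbb Eg_i^2\le3m$, while $P\{\lambda_i-\mathbb E\lambda_i>1/(4n)\}\ge m$.*

**Proof.** Put $\rho=\eta/n^2$. Let $\xi$ equal each of the basis vectors $e_1,\dots,e_i$ with probability $\rho$, and equal $0$ otherwise. Take $n$ independent copies $\xi_j$, with kernel matrix $K^0$, and let $N_a$ count those equal to $e_a$. The matrix $K^0$ has the same spectrum as

$$\frac1n\sum_j\xi_j\xi_j^\top=\frac1n\operatorname{diag}(N_1,\dots,N_i,0,\dots,0).$$

So $Y:=\lambda_i(K^0)=\min_{a\le i}N_a/n$ takes values in $\{0\}\cup[1/n,1]$. Its mean $m$ satisfies $0<m\le\rho\le1/(2n)$. In particular, $|Y-m|\ge m$ always.

We now perturb the points to separate the eigenvalues. Let $z$ be independent of $\xi$, with independent coordinates $z_a$ uniform on $[-1/(2a),1/(2a)]$, so that $\|z\|\le1$. Let $P$ be the law of $x=\xi+\delta z$, where $\delta=\eta m/24$. The entries of $K_n-K^0$ are at most $3\delta/n$ in absolute value, so its spectral norm is at most $3\delta=\eta m/8$. Weyl's inequality, $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$, gives

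$$|\lambda_j-\lambda_j(K^0)|\le\frac{\eta m}8\quad(1\le j\le n),\qquad \big|(\lambda_i-\mathbb E\lambda_i)-(Y-m)\big|\le\frac m4.\tag{3}$$

(a) The discriminant of the characteristic polynomial of $K_n$ is a polynomial in the sample, and it is nonzero at $x_j=je_j$. Since $P$ has a density, it is almost surely nonzero. The nonzero eigenvalues of $T$ are those of $\mathbb Exx^\top$. This matrix is diagonal, with strictly decreasing entries $\rho\mathbf 1_{\{a\le i\}}+\delta^2/(12a^2)$.

(b) By (3), $|\lambda_i-\mathbb E\lambda_i|\ge3m/4>t$.

(c) All the $\xi_j$ vanish with probability at least $1-ni\rho\ge1-\eta$. In that case $K^0=0$, and (3) gives $\lambda_1\le\eta m/8\le\eta t$.

(d) We have $0\le g_i\le\lambda_i\le Y+m/8$ and $Y^2\le Y$. Hence $\mathbb Eg_i^2\le2m+m^2/32\le3m$. Since $Y\le1$, the event $Y\ge1/n$ has probability at least $m$. On this event, (3) gives $\lambda_i-\mathbb E\lambda_i\ge1/n-5m/4\ge3/(8n)$. □

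At $\epsilon=t/n$, the left side of (1) equals 1 by (b), and the right side is less than 1. **Thus (1) fails for almost every sample.** The gap is bounded in this example, so (1) also fails with a deterministic bound $\Delta$ in place of $g_i$. The factor 2 in the two-sided form of Theorem 3.1 therefore cannot simply be omitted.

**Remark 3.1** (Other readings). Consider the weaker inequality

$$P\{|\lambda_i-\mathbb E\lambda_i|>u\}\le C\exp(-cu^2/g_i^2),$$

where $C,c>0$ may depend on $n$ and $i$. Letting $\eta\to0$ in Theorem 3.2 rules out each of the following readings.

1. *The inequality holds for most samples.* At $u=t$ the left side is 1. By (c), the right side is at most $Ce^{-c/\eta^2}$ with probability at least $1-\eta$.
2. *The right side is averaged over samples.* At $u=t$ its mean is at most $C(\eta+e^{-c/\eta^2})$, which tends to 0.
3. *The gap is moved inside the probability*, as in $P\{|\lambda_i-\mathbb E\lambda_i|>rg_i\}\le Ce^{-cr^2}$. At $r=1/\eta$ the left side is at least $1-\eta$, by (b) and (c).
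4. *The gap is replaced by $\mathbb Eg_i$ or by $(\mathbb Eg_i^2)^{1/2}$.* At $u=1/(4n)$, part (d) would give $m\le C\exp(-c/(48n^2m))$. This is false for small $m$. ◁

### 3.2 A BOUND WITH OBSERVED GAPS

Formally setting $n\epsilon=rg_i$ in (1) suggests that a deviation of $r$ gaps has probability at most $e^{-2r^2/n}$. A statement of this kind does hold for each tail. One must add consecutive gaps instead of multiplying a single gap, and replace the mean by a quantile of the expected spectrum. For $1\le i\le n-1$, define

$$N(s)=\#\{j\le n:\lambda_j>s\},\qquad\gamma_i=\inf\{s:\mathbb EN(s)\le i\}.$$

The number $\gamma_i$ is deterministic. It is finite because $\mathbb EN(s)$ equals $n$ for $s<0$ and tends to 0 as $s\to\infty$.

**Theorem 3.3.** *Under Assumption 1, for $1\le i\le n-1$ and integers $r$,*

$$P\{\lambda_i-\gamma_i>\lambda_i-\lambda_{i+r}\}\le e^{-2r^2/n}\qquad(1\le r\le n-i),$$

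$$P\{\gamma_i-\lambda_i>\lambda_{i-r+1}-\lambda_i\}\le e^{-2r^2/n}\qquad(1\le r\le i).$$

**Proof.** Put $U=N(\gamma_i)$ and $V=\#\{j\le n:\lambda_j\ge\gamma_i\}$. These are the right and left limits of $N$ at $\gamma_i$, so bounded convergence gives $\mathbb EU\le i\le\mathbb EV$. Corollary 3.1 applies to both with $c=1$, taking $h$ to be an indicator function. The first event implies $U\ge i+r\ge\mathbb EU+r$. The second implies $V\le i-r\le\mathbb EV-r$. □

Concentration of the counting function is known. For sample covariance matrices it is Theorem 1(ii) of (Guntuboyina & Leeb, 2009). Inverting it at the "classical locations" $\gamma_i$ is a standard step in random matrix theory. We record Theorem 3.3 because it keeps both the exponent of (1) and its dependence on the observed spectrum.

## 4 CASE STUDY: THE GAUSSIAN KERNEL

The law in Theorem 3.2 was chosen for the purpose, and its operator has finite rank. Neither feature is needed for (1) to fail. Take $k(x,y)=\exp(-(x-y)^2/2)$ and $P=\mathcal N(0,1)$, as in Example 1 of (Reyhani et al., 2011).

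Here the eigenvalues of $T$ form a strictly decreasing geometric sequence (Rasmussen & Williams, 2006, Section 4.3.1). For distinct points in increasing order, all minors of $K_n$ are positive, and such a matrix has distinct eigenvalues (Pinkus, 2010). So every hypothesis of Claim 2.2 holds.

**Theorem 4.1.** *In this setting, for every $n\ge2$ and $1\le i\le n-1$, there is an $\epsilon>0$ for which (1) fails with positive probability.*

**Proof.** If all points coincide, the spectrum of $K_n$ is $(1,0,\dots,0)$. If $x_j=jL$ and $L\to\infty$, then $K_n\to I/n$, so $\lambda_i\to1/n$ and $g_i\to0$.

The eigenvalues are continuous in the sample, and every nonempty open set of samples has positive probability. Hence $\lambda_i$ is not almost surely constant, and the left side of (1) is some $q>0$ for a suitable $\epsilon$. For the same reason, $P\{g_i<\tau\}>0$ for every $\tau>0$. Choose $\tau$ with $\exp(-2n\epsilon^2/\tau^2)<q$. Then (1) fails whenever $0<g_i<\tau$. □

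## 5 CONCLUDING REMARKS

A single observed gap does not control the deviation of a kernel eigenvalue from its mean. A uniform bound on that gap does, with the exponent originally claimed, and the proof needs only a dimension count and an induction.

The corrected bound has limited reach. It improves on Theorem 2.1 exactly when $\Delta<R^2/n$. This never happens for $i=1$, since a sample of $n$ copies of $x$ has $g_1=k(x,x)$, which forces $\Delta\ge R^2$. Theorem 3.3 needs no uniform bound, but it gives small probabilities only for windows of at least about $\sqrt n$ eigenvalues.

## References

- Araya Valdivia, E. (2018). Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108.
- Bonami, A. & Karoui, A. (2017). Random discretization of the finite Fourier transform and related kernel random matrices. arXiv:1703.10459.
- Braun, M. L. (2006). Accurate error bounds for the eigenvalues of the kernel matrix. *J. Mach. Learn. Res.* 7, 2303–2328.
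- Guntuboyina, A. & Leeb, H. (2009). Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electron. Commun. Probab.* 14. arXiv:0810.2753.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Ikebe, Y., Inagaki, T. & Miyamoto, S. (1987). The monotonicity theorem, Cauchy's interlace theorem, and the Courant–Fischer theorem. *Amer. Math. Monthly* 94, 352–354.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*, London Math. Soc. Lecture Note Ser. 141, 148–188.
- Pinkus, A. (2010). *Totally Positive Matrices*. Cambridge University Press.
- Rasmussen, C. E. & Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.
- Reyhani, N., Hino, H. & Vigário, R. (2011). New probabilistic bounds on eigenvalues and eigenvectors of random kernel matrices. *Conference on Uncertainty in Artificial Intelligence*. arXiv:1202.3761.
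- Shawe-Taylor, J., Williams, C. K. I., Cristianini, N. & Kandola, J. (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory* 51, 2510–2522.
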